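# Low-temperature laws in quantum thermodynamics and semi-definite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-definite program (SDP) can be read as a search for the lowest energy of a quantum system whose charges have prescribed expectation values, and it can be solved by cooling that system. When all observables commute, the energy settles exponentially fast in the inverse temperature $1/T$. We determine every law that is possible when they do not. Unless it vanishes identically, the heat capacity at fixed charges is asymptotic to a multiple of $T^{-2}e^{-\Delta/T}$, of $T^{\alpha}$, or of $T^{\alpha}\ln^{1+\alpha}(1/T)$, where $\alpha$ is a rational number in $(0,1]$. Thus nothing lies between an exponentially small heat capacity and a linear one. Every such $\alpha$ occurs, and we list exactly those that occur for each dimension and number of charges. We also characterize the exponential case and show that a generic system with few charges and a mixed optimal state has a linear heat capacity. For almost every SDP, extrapolation removes the resulting bias, so that temperatures of order $1/\ln(1/\varepsilon)$ suffice for accuracy $\varepsilon$. Finally, we classify the growth of the chemical potentials when no feasible state has full rank.

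## I. Introduction

### A. Background and motivation

The heat capacity of a body near absolute zero reveals what kind of body it is. It is linear in the temperature for a metal, cubic for an insulating crystal, and exponentially small in the presence of an energy gap. A fixed Hamiltonian with finitely many levels always belongs to the last class.

Liu, Minervini, Patel, and Wilde [1], building on Jaynes [2], gave a computational reason to cool a finite system in a different way. They identified an SDP with energy minimization at fixed expectation values of non-commuting charges, a setting of independent interest in thermodynamics [3]. Their algorithms minimize the free energy at a temperature $T>0$ and report the energy of the resulting thermal state. In dimension $d$, this energy exceeds the optimum by at most $T\ln d$. They therefore take $T$ proportional to the desired accuracy, and they identify the need for such cold states as an obstacle to a quantum advantage.

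The true error of this approximation is the integral of the heat capacity at fixed charges. The chemical potentials must move with the temperature in order to hold the charges fixed, so the usual argument from an energy gap does not apply. For commuting observables, the problem is a linear program, and the error is nevertheless exponentially small [4,5]. For non-commuting observables, convergence has been established [6,7], but its exact rate appears not to have been studied. This leads to our question: *which low-temperature laws can a semi-definite program obey?*

### B. Summary of contributions

We answer this question for every finite-dimensional system, with no regularity assumption.

1. There are exactly four kinds of low-temperature law, and we find all of their exponents for each dimension and number of charges (Theorem 1). The error is either exponentially small or at least of order $T^2$. Its exponent can be any rational number in $(1,2]$.

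2. The error is exponentially small precisely when strict complementarity holds and the limiting state is generated by a combination of charges that preserves its support (Theorem 2).

3. For almost every system, the energy equals a convergent power series in $T$ up to an exponentially small remainder. The quadratic coefficient is a Van Vleck susceptibility (Theorem 3). Extrapolation then reduces the required inverse temperature from order $1/\varepsilon$ to order $\ln(1/\varepsilon)$ (Corollary 4).

4. If no feasible state has full rank, the chemical potentials needed for accuracy $\varepsilon$ grow either as $\ln(1/\varepsilon)$ or at least as $1/\varepsilon$. We determine all possible growth laws (Theorem 5).

These statements concern a fixed system as $T\to0$ or $\varepsilon\to0$, and their constants depend on the system.

Section II presents two examples and the classification. Section III characterizes exponential convergence, Section IV treats typical systems, and Section V treats the chemical potentials. Section VI compares the results with earlier work, and Section VII concludes. The main proofs are in the appendices.

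## II. Cooling at fixed charges

### A. Setup

Let $H,Q_1,\dots,Q_c$ be $d\times d$ Hermitian matrices, with $d\ge2$ and $c\ge1$, and let $q\in\mathbb R^c$. Write $\langle O\rangle_\rho=\operatorname{Tr}[O\rho]$ and $S(\rho)=-\operatorname{Tr}[\rho\ln\rho]$. A state $\rho$ is *feasible* if $\langle Q_i\rangle_\rho=q_i$ for all $i$. We always assume that a feasible state exists. As in [1], define

$$
E=\min_{\rho\text{ feasible}}\langle H\rangle_\rho,\qquad
F_T=\min_{\rho\text{ feasible}}\{\langle H\rangle_\rho-TS(\rho)\}.\tag{1}
$$

For $T>0$, let $\sigma_T$ be the unique minimizer in the second problem. Let $\sigma_0$ be the minimizer of largest entropy in the first problem, and let $P$ project onto its support.

The system is *strictly feasible* if some feasible state is positive definite. Restricting all observables to the joint support of the feasible states makes any system strictly feasible without changing (1).

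For chemical potentials $\mu\in\mathbb R^c$, set

$$
\rho_T(\mu)=\frac{e^{-(H-\mu\cdot Q)/T}}{\operatorname{Tr}e^{-(H-\mu\cdot Q)/T}},\qquad
f_T(\mu)=\mu\cdot q-T\ln\operatorname{Tr}e^{-(H-\mu\cdot Q)/T}.\tag{2}
$$

With $D$ the quantum relative entropy, every state $\rho$ satisfies

$$
\langle H\rangle_\rho-TS(\rho)+\mu\cdot(q-\langle Q\rangle_\rho)=f_T(\mu)+TD(\rho\Vert\rho_T(\mu)).\tag{3}
$$

Duality gives $F_T=\sup_\mu f_T(\mu)$ [1]. Under strict feasibility, the supremum is attained at some $\mu^*$, and $\sigma_T=\rho_T(\mu^*)$ [7, Theorem 2.5].

We study the energy and the heat capacity at fixed charges,

$$
U(T)=\langle H\rangle_{\sigma_T},\qquad C(T)=U'(T).\tag{4}
$$

The estimator of [1] equals $U(T)$ at $\mu=\mu^*$. Its bias is therefore $U(T)-E$, which lies in $[0,T\ln d]$.

We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if each is at most a constant multiple of the other. The Pauli matrices are $\mathsf X,\mathsf Y,\mathsf Z$.

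### B. Two examples

**Two spins.** Let $H$ project onto the singlet state of two qubits. Take the single charge $Q=\mathsf Z\otimes I$, with $0<q<1$. Then $E=0$, and the eigenvalues of $H-\mu Q$ are $\pm\mu$ and $(1\pm\sqrt{1+4\mu^2})/2$.

Holding the charge fixed forces $\mu\sim\nu T$, where $q=2\sinh\nu/(1+2\cosh\nu)$. This field gives the middle triplet level a singlet component of weight asymptotic to $\mu^2$. Hence

$$
U(T)\sim\frac{\nu^2T^2}{1+2\cosh\nu}.
$$

This four-level system has the low-temperature law of a metal. The mechanism is the field-induced mixing behind Van Vleck paramagnetism [8].

**Non-interacting qubits.** On $c+1$ qubits, take

$$
H=\tfrac12(I-\mathsf Z_{c+1}),\qquad Q_j=\mathsf Z_j+2\mathsf X_{j+1},\qquad q_j=1.\tag{5}
$$

Each constraint equates the excitation probability of one qubit with the coherence of the next. Appendix C shows that

$$
U(T)\asymp\big(T\ln(1/T)\big)^{2^c/(2^c-1)}.
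$$

By Theorem 1, no system with $c$ charges converges more slowly, whatever its dimension.

### C. Classification of low-temperature laws

Following Reznick's terminology [9], call a finite set $M\subset[0,1]$ *mediated* if it contains $0$ and $1$ and each of its other elements is the midpoint of two distinct elements of $M$. Let $a(M)$ be its least positive element. Define

$$
\begin{aligned}
\Gamma_n&=\{a(M): M\text{ mediated},\ 3\le|M|\le n\},\\
\Gamma_n'&=\{a(M): M\text{ and }M\setminus\{a(M)\}\text{ mediated},\ 3\le|M|\le n\}.
\end{aligned}
$$

Both families increase to $\mathbb Q\cap(0,\frac12]$ as $n\to\infty$. For $n\ge3$, both have least element $2^{2-n}$. These facts are checked in Appendix C.

**Theorem 1.** *Let $n=\min\{d,c+2\}$. Every system obeys exactly one of the following laws as $T\to0$, with constants $A,\Delta>0$:*

- *(I) $U(T)=E$ for all $T$.*
- *(II) $U(T)-E\sim Ae^{-\Delta/T}$.*
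- *(III) $U(T)-E\sim AT^{1/(1-\gamma)}$, with $\gamma\in\Gamma_n'$.*
- *(IV) $U(T)-E\sim A\big(T\ln(1/T)\big)^{1/(1-\gamma)}$, with $\gamma\in\Gamma_n$.*

*These relations remain true after differentiation in $T$.*

*Conversely, each listed law, with each listed $\gamma$, is obeyed by a strictly feasible real system of dimension $d$ with $c$ charges. With one more level and one more charge, one can also arrange that $[H,Q_i]=0$ for every $i$.*

**Proof.** See Appendix C. ∎

Put $\alpha=\gamma/(1-\gamma)$. The heat capacity has order $T^\alpha$ in case (III) and $T^\alpha\ln^{1+\alpha}(1/T)$ in case (IV). The complete lists for small $n$ are as follows, with $L=\ln(1/T)$.

| $n$ | Order of $C(T)$ in (III) | Order of $C(T)$ in (IV) |
|---|---|---|
| 2 | none | none |
| 3 | $T$ | $TL^2$ |
| 4 | $T,\ T^{1/3}$ | $TL^2,\ T^{1/2}L^{3/2},\ T^{1/3}L^{4/3}$ |

The heat capacity always vanishes at zero temperature, as the third law requires. However, no finite system at fixed charges obeys Debye's $T^3$ law, or any other power law faster than linear.

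For optimization, the temperature at which the bias equals $\varepsilon$ has order $1/\ln(1/\varepsilon)$ in case (II), $\varepsilon^{1-\gamma}$ in case (III), and $\varepsilon^{1-\gamma}/\ln(1/\varepsilon)$ in case (IV). Since $\gamma$ can be arbitrarily small, the choice $T\propto\varepsilon$ for the estimator of [1] cannot be replaced by $T\propto\varepsilon^{\theta}$ with a universal $\theta<1$. This holds even if the proportionality constant depends on the system.

## III. Criterion for exponential convergence

Whether convergence is exponential can be decided from the zero-temperature solution alone.

**Theorem 2.** *A strictly feasible system obeys (I) or (II) if and only if both of the following hold:*

- *(i) For some $\mu\in\mathbb R^c$, the ground space of $H-\mu\cdot Q$ is exactly the support of $\sigma_0$.*
- *(ii) For some $\nu\in\mathbb R^c$, one has $[\nu\cdot Q,P]=0$ and $\sigma_0\propto Pe^{\nu\cdot Q}$.*

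*In case (II), $\Delta$ is the largest spectral gap among the operators in (i). If (i) holds and (ii) fails, then $U(T)-E\sim AT^2$ for some $A>0$.*

**Proof.** See Appendix D. ∎

Condition (i) is strict complementarity. Condition (ii) says that a field can produce the required populations inside the ground space without mixing that space with excited levels. The two-spin example satisfies (i) and violates (ii).

Power laws do not arise in the most familiar models of non-commuting charges. Suppose that every $Q_i$ commutes with $H$ and that their real span $\mathfrak g$ is closed under $i[\cdot,\cdot]$, as it is for the components of total spin. The constraints then say that $\pi(\rho)=\hat q$, where $\pi$ is the Hilbert–Schmidt projection onto $\mathfrak g$ and $\hat q\in\mathfrak g$ is fixed.

Choose a maximal commuting subspace $\mathfrak t\subset\mathfrak g$ containing $\hat q$, and impose only the constraints from $\mathfrak t$. By uniqueness, the free-energy minimizer $\sigma$ of this problem commutes with $\mathfrak t$. So does $\pi(\sigma)$, because $\pi$ commutes with conjugation by the group generated by $\mathfrak g$. Maximality gives $\pi(\sigma)\in\mathfrak t$, and hence $\pi(\sigma)=\hat q$. Thus $\sigma=\sigma_T$, and the exponential convergence for commuting observables [4] applies.

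## IV. Typical systems and extrapolation

### A. A convergent low-temperature expansion

Fractional exponents and logarithms require special data, whereas the linear heat capacity is robust. Below, "almost every" refers to Lebesgue measure.

**Theorem 3.** *(a) Fix charges such that $I,Q_1,\dots,Q_c$ are linearly independent and $c<d^2-1$. For almost every $(H,q)$ with $q$ feasible, condition (i) holds for some $\mu^0$. Let $K$ be $H-\mu^0\cdot Q$ shifted to have least eigenvalue zero, and let $\Delta$ be its gap. There is a function $\phi$, analytic near zero, such that*

$$
U(T)=\phi(T)+O\big(e^{-\Delta/(2T)}\big),\qquad \phi(T)=E+\tfrac12\chi T^2+O(T^3).\tag{6}
$$

*Here*

$$
\chi=2\operatorname{Tr}\big[\sigma_0\,(\nu\cdot Q)\,K^{-1}\,(\nu\cdot Q)\big],\tag{7}
$$

*where $K^{-1}$ is the pseudo-inverse and $\nu=\mu'(0)$ is the initial velocity of the analytic path of chemical potentials constructed in Appendix E. Either $\chi>0$ and $C(T)\sim\chi T$, or $\chi=0$ and law (II) holds.*

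*(b) Suppose that $c\le4d-6$. For almost every $(H,Q_1,\dots,Q_c,q)$ with $q$ feasible, one has $\chi>0$ if and only if $\sigma_0$ is mixed. If also $c\ge3$, then $\sigma_0$ is mixed on a nonempty open set of systems.*

**Proof.** See Appendix E. ∎

### B. Extrapolation algorithm

When $\chi>0$, the estimator $U(T)$ needs $T=O(\sqrt\varepsilon)$ for accuracy $\varepsilon$. Equation (6) allows the bias to be cancelled using much warmer states.

**Algorithm 1** (`extrapolate_energy`)

1. **Input:** the system, an accuracy $\varepsilon$, and a positive lower bound $\Delta_0$ on $\Delta$.
2. Set $L=\ln(1/\varepsilon)$, $\tau=\Delta_0/(4L)$, and $m=\lceil2L/\ln L\rceil$.
3. For $j=0,\dots,m$, set $T_j=\tau(m+j)/(2m)$. Maximize $f_{T_j}$ by stochastic gradient ascent and then measure $H$, to obtain an estimate $\tilde U_j$ of $U(T_j)$ with error at most $\eta=\varepsilon\,8^{-m}/2$.
4. **Return** $\sum_{j=0}^m w_j\tilde U_j$, where $w_j=(-1)^j\frac{m}{m+j}\binom{2m}{m}\binom mj$.

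**Corollary 4.** *Fix a system as in Theorem 3(a). For all sufficiently small $\varepsilon$, Algorithm 1 returns $E$ to within $\varepsilon$ with probability at least $2/3$. It uses $\operatorname{poly}(1/\varepsilon)$ copies of states $\rho_T(\mu)$, all with $\Vert\mu\Vert=O(1)$ and*

$$
T\ge\frac{\Delta_0}{8\ln(1/\varepsilon)}.
$$

**Proof.** See Appendix F. ∎

## V. Size of the chemical potentials

The runtimes in [1] also depend on the norm of the chemical potential vector. Without strict feasibility, the supremum of $f_T$ is not attained. The relevant quantity at a fixed $T>0$ is then

$$
r(\varepsilon)=\min\{\Vert\mu\Vert:f_T(\mu)\ge F_T-\varepsilon\}.
$$

For classical maximum-entropy problems, $r(\varepsilon)$ depends only logarithmically on $1/\varepsilon$; Straszak and Vishnoi [10] gave quantitative bounds. The quantum possibilities are as follows.

**Theorem 5.** *Fix $T>0$ and a system that is not strictly feasible. As $\varepsilon\to0$, the function $r(\varepsilon)$ has one of the orders*

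$$
\ln(1/\varepsilon),\qquad \varepsilon^{1-1/\gamma},\qquad \varepsilon^{1-1/\gamma}\ln^{1/\gamma}(1/\varepsilon),
$$

*with $\gamma\in\mathbb Q\cap(0,\frac12]$. All of these orders occur, even with $H=0$.*

**Proof.** See Appendix G. ∎

The effect is visible at constant accuracy. On $c$ qubits, take $H=0$, $T=1$, and the charges $\mathsf Z_j+2\mathsf X_{j+1}$ for $j<c$ together with $\mathsf Z_c$, each constrained to equal $1$. Appendix G shows that

$$
r(1/10)\ge2^{\,2^{c-1}-2}.\tag{8}
$$

Thus charges with at most two single-qubit Pauli terms can require doubly exponential chemical potentials. The construction adapts Khachiyan's repeated-squaring example; see [11].

## VI. Comparison to earlier work

Cominetti and San Martín [4] proved exponential convergence of entropic regularization for linear programs, and Weed [5] gave explicit bounds. In the commuting case only laws (I) and (II) occur. Theorems 1 and 2 determine exactly how far this behavior extends to SDPs and what replaces it.

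For SDPs, Ferreira, Oliveira, and Silva [6] studied convergence of the entropic trajectory. Caputo *et al.* [7] proved duality and $\Gamma$-convergence for a broad class of regularizers. Upper bounds on the error appear in [1] and, for the Bose–Einstein entropy, in [12], where they involve a degeneracy and a spectral gap. We are not aware of an earlier classification of the rates.

Sturm's error bounds [13] show how repeated square roots produce exponents $2^{-k}$ in semi-definite feasibility problems. Combined with continuity of entropy, they give one-sided estimates for $U(T)-E$. Basu and Mohammad-Nezhad [14] used Puiseux series to analyze the logarithmic-barrier central path. Appendix A is a geometric tool in this tradition. The contributions of this paper concern the thermal path, which is not semi-algebraic in general and whose rate depends on a competition between two sources of entropy (Appendix B).

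Generic strict complementarity is due to Alizadeh, Haeberly, and Overton [15]. Our proof of Theorem 3 adds a temperature parameter to a normal-map parametrization of the kind introduced by Robinson [16]. Richardson extrapolation of a regularization parameter is an established idea; see Bach [17]. Theorem 3 supplies the expansion that justifies it to growing order for SDPs.

## VII. Conclusion

### A. Summary

We classified the low-temperature laws of finite quantum systems at fixed expectation values of their charges. Equivalently, we found all convergence rates of the objective value under von Neumann entropy regularization of an SDP over states. We characterized exponential convergence, identified the typical behavior, and derived consequences for the temperatures and chemical potentials that thermodynamic SDP solvers require.

### B. Discussion

The two kinds of power law have different origins. In case (III), coherence with weakly populated levels relaxes the constraints on the support of $\sigma_0$, and the leading entropy gain comes from rearranging populations inside that support. In case (IV), the leading gain comes from new small eigenvalues, which produce the logarithm.

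The Fermi–Dirac regularization of an SDP is an instance of (1) on a finite-dimensional Fock space [18, Theorem 1]. It therefore also obeys one of the four laws.

Our results do not bound the temperature below which the asymptotic law becomes accurate. In particular, Corollary 4 improves the dependence of temperature on accuracy but does not imply a quantum speedup.

### C. Future directions

A quantitative form of Theorem 3, with the radius of convergence bounded by natural condition numbers, would show when extrapolation helps on many qubits. It would also be useful to find an extrapolation method for case (IV) and to determine the complexity of computing $\gamma$ from the data.

## Appendix A: Coordinates for nearly optimal states

We use a setting that covers both Theorem 1 and Theorem 5. Let $\mathcal A$ be an affine space of trace-one Hermitian matrices that contains a positive definite matrix, and let $\mathcal L$ be its space of directions. Let $\Lambda$ be an affine map from $\mathcal A$ to a Euclidean space $\mathbb V$. Define

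$$
\mathcal K_u=\{\rho\in\mathcal A:\rho\ge0,\ \Vert\Lambda(\rho)\Vert\le u\},
$$

and assume that $\mathcal K_0\ne\emptyset$.

Fix a Hermitian $V$ and put $G(\rho)=S(\rho)-\langle V\rangle_\rho$. Let $\sigma$ be the unique maximizer of $G$ on $\mathcal K_0$, with support projector $P$. For $Z\in\mathcal L$, write $\Lambda Z=\Lambda(\sigma+Z)$, which is linear in $Z$.

For $u>0$, the set $\mathcal K_u$ contains positive definite states. Let $X(u)$ be its state of largest determinant. First-order optimality gives $\operatorname{Tr}[X(u)^{-1}\rho]\le d$ for $\rho\in\mathcal K_u$, and hence

$$
\rho\le d\,X(u)\qquad\text{for all }\rho\in\mathcal K_u.\tag{A1}
$$

**Lemma 6.** *There is a Hermitian matrix $N$ with $0\le N\le I$, whose kernel is the support of $\sigma$, such that $u^{-N/2}X(u)u^{-N/2}$ converges to a positive definite matrix $Y$ as $u\to0$.*

**Proof.** The function $X(u)^{1/2}$ is bounded and semi-algebraic. By Puiseux's theorem, there is a positive integer $p$ such that $\Xi(s)=X(s^p)^{1/2}$ is given, for small $s>0$, by a convergent power series. Let $\mathcal O$ be the ring of convergent complex power series in $s$, and set $\mathcal M=\Xi\,\mathcal O^d$. Since $\Xi^{-1}$ is meromorphic, $\mathcal M$ contains $s^k\mathcal O^d$ for some $k$.

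Put $\lambda=2^{-1/p}$. Equation (A1) gives $X(u/2)\le dX(u)$. Thus the meromorphic matrix $\Xi(s)^{-1}\Xi(\lambda s)$ is bounded for small $s>0$, and its entries belong to $\mathcal O$. It follows that $\mathcal M$ is invariant under the substitution $s\mapsto\lambda s$.

On $\mathcal O^d/s^k\mathcal O^d$, this substitution is diagonalizable, with distinct eigenvalues $\lambda^j$ on the subspaces $s^j\mathbb C^d$. An invariant subspace is the sum of its intersections with these eigenspaces. Therefore

$$
\mathcal M=\bigoplus_{j<k}s^j\mathcal V_j\ \oplus\ s^k\mathcal O^d,\qquad \mathcal V_j=\{v\in\mathbb C^d:s^jv\in\mathcal M\}.
$$

The spaces $\mathcal V_j$ increase from $\mathcal V_{-1}=0$ to $\mathcal V_k=\mathbb C^d$. Let $J$ act as $j$ on $\mathcal V_j\ominus\mathcal V_{j-1}$. Then $\mathcal M=s^J\mathcal O^d$, so $s^{-J}\Xi(s)$ is invertible over $\mathcal O$. This proves the convergence with $N=2J/p$.

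For $u\le1$, the state $uX(1)+(1-u)\sigma$ lies in $\mathcal K_u$. Hence $uX(1)\le dX(u)$, which gives $N\le I$.

Finally, $X(u)$ converges to a state in $\mathcal K_0$ with support $\ker N$. By (A1), every state in $\mathcal K_0$ is supported there. The maximizer $\sigma$ has the largest possible support, because entropy has infinite slope in any direction that enlarges the support. ∎

Note that $\langle v|X(u)|v\rangle=O(u^x)$ exactly when $v$ lies in the sum of the eigenspaces of $N$ with eigenvalues at least $x$. Thus the relation $X(u)\asymp u^N$, in the operator order, determines $N$.

Let $M$ be the spectrum of $N$, with spectral projectors $P_x$, so that $P_0=P$. Let $\mathbb E$ be the direct sum of the Hermitian matrices and $\mathbb V$. Give the matrix block between $P_x$ and $P_y$ *degree* $(x+y)/2$, and give $\mathbb V$ degree $1$. This decomposes $\mathbb E$ as $\bigoplus_w\mathbb E_w$.

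Let $\mathcal L_{\le w}$ consist of those $Z\in\mathcal L$ for which $(Z,\Lambda Z)$ has no component of degree greater than $w$. Choose complements $\mathcal L_w$ such that $\mathcal L_{\le w}=\bigoplus_{w'\le w}\mathcal L_{w'}$. For $Z=\sum_wZ_w$, define

$$
Z(u)=\sum_wu^wZ_w,\qquad \Psi_uZ=u^{-N/2}Z(u)u^{-N/2}.
$$

As $u\to0$, $\Psi_uZ$ tends to $\Psi Z$, the sum over $w$ of the degree-$w$ part of $Z_w$. By the choice of complements, the map $Z\mapsto(\Psi Z,\Lambda Z)$ is injective and sends $\mathcal L_w$ into $\mathbb E_w$.

Every element of $\mathcal A$ has the form $\sigma+Z(u)$. Since $\Lambda(Z(u))=u\Lambda Z$ and $u^{-N/2}\sigma u^{-N/2}=\sigma$,

$$
\sigma+Z(u)\in\mathcal K_u\iff\sigma+\Psi_uZ\ge0\ \text{ and }\ \Vert\Lambda Z\Vert\le1.\tag{A2}
$$

Call $Z$ *interior* if $\sigma+\Psi Z>0$ and $\Vert\Lambda Z\Vert<1$. An interior $Z$ satisfies (A2) for all sufficiently small $u$.

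**Lemma 7.**

- *(a) The vectors $Z$ satisfying (A2) are bounded uniformly for small $u$.*
- *(b) There is an interior $Z^\circ$ with $Z^\circ_0=0$.*
- *(c) No nonzero $Z$ satisfies both $\Psi Z\ge0$ and $\Lambda Z=0$.*
- *(d) The set $M$ is either $\{0\}$ or mediated.*

**Proof.** (a) By (A1) and Lemma 6, $(\Psi_uZ,\Lambda Z)$ is bounded. The maps $(\Psi_u,\Lambda)$ converge to an injective linear map, so $Z$ is bounded.

(b) Write $X(u)$ in the form (A2) and take a limit point of the corresponding vectors. This gives $Z^*$ with $\sigma+\Psi Z^*=Y$. Put $Z^\circ=t(Z^*-Z^*_0)$. Then

$$
\sigma+\Psi Z^\circ=tY+\big[(1-t)\sigma-tZ_0^*\big].
$$

The bracket is positive semi-definite for small $t>0$, because $Z_0^*$ is supported on $P$. Thus $Z^\circ$ is interior for small $t$.

(c) Otherwise $Z^\circ+tZ$ would be interior for every $t>0$, contradicting (a).

(d) Suppose that $x\in M\cap(0,1)$ is not the midpoint of two distinct elements of $M$. The only block of degree $x$ is then the diagonal block. Hence $\Psi Z_x^\circ=P_x(\sigma+\Psi Z^\circ)P_x$ is nonzero and positive semi-definite, while $\Lambda Z_x^\circ=0$. This contradicts (c). In particular, the largest element of $M$ is $0$ or $1$. ∎

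## Appendix B: Entropy of nearly optimal states

Continue in the setting of Appendix A. Assume that $M\ne\{0\}$, and put $a=a(M)$. Define

$$
g(u)=\max_{\rho\in\mathcal K_u}G(\rho)-G(\sigma),\qquad
\ell(Z)=-\operatorname{Tr}[(\ln\sigma+P+V)Z].
$$

Here and below, the logarithm of a singular state is taken on its support and extended by zero.

For $Z\in\mathcal L_0$, both $\sigma\pm tZ$ lie in $\mathcal K_0$ for small $t$. Optimality of $\sigma$ therefore gives $\ell=0$ on $\mathcal L_0$. Let $b>0$ be the least degree $w$ for which $\ell$ is nonzero on $\mathcal L_w$, with $b=\infty$ if there is none. Write $Z^\perp$ for the compression of $Z$ to the range of $I-P$.

**Lemma 8.** *As $u\to0$, the following hold.*

- *(a) If $b<a$, then $2b\in M$ and $g(u)\asymp u^b$.*
- *(b) If $b\ge a$, then $g(u)\asymp u^a\ln(1/u)$.*
- *(c) If $b\ge a=1$, then $g(u)=(u/\Delta)\ln(1/u)+O(u)$, where*

$$
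\frac1\Delta=\max\{\operatorname{Tr}Z^\perp:Z\in\mathcal L,\ Z^\perp\ge0,\ \Vert\Lambda Z\Vert\le1\}\in(0,\infty).\tag{B1}
$$

**Proof.** *Entropy expansion.* Let $\rho\in\mathcal K_u$ lie in a sufficiently small fixed neighborhood of $\sigma$. With respect to $P$ and $I-P$, write

$$
\rho=\begin{pmatrix}R&B\\B^\dagger&W\end{pmatrix},\qquad\Sigma=W-B^\dagger R^{-1}B.
$$

The block $R$ is uniformly positive definite. By (A1) and Lemma 6, $0\le\Sigma\le W=O(u^a)$ and $B=O(u^{a/2})$.

The matrix $\rho-(0\oplus\Sigma)$ has the same nonzero eigenvalues as $R+R^{-1/2}BB^\dagger R^{-1/2}$. By Weyl's inequality, the largest $\operatorname{rank}P$ eigenvalues of $\rho$ differ from those of $R$ by $O(u^a)$.

Also, $\rho$ is congruent to $R\oplus\Sigma$ through a matrix $I+O(u^{a/2})$. Ostrowski's theorem says that a congruence multiplies each ordered eigenvalue by a factor between the extreme squared singular values of the transforming matrix [19, Theorem 4.5.9]. The remaining eigenvalues of $\rho$ are therefore those of $\Sigma$, multiplied by $1+O(u^{a/2})$.

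For $0\le\lambda=O(u^a)$, we have $-\lambda\ln\lambda=a\lambda\ln(1/u)+O(u^a)$. Expanding the concave function $-\operatorname{Tr}[R\ln R]$ about $\sigma$ now gives

$$
G(\rho)-G(\sigma)=\ell(\rho-\sigma)+a\ln(1/u)\operatorname{Tr}\Sigma-\mathcal B+O(u^a),\tag{B2}
$$

where $0\le\mathcal B=O(\Vert\rho-\sigma\Vert^2)$.

*Upper bounds.* By compactness and uniqueness of $\sigma$, the maximizers defining $g(u)$ converge to $\sigma$, so (B2) applies to them. Lemma 7(a) gives $\ell(\rho-\sigma)=O(u^b)$, interpreted as zero if $b=\infty$. Hence

$$
g(u)=O\big(u^b+u^a\ln(1/u)\big).
$$

*Lower bounds.* Let $Z$ be interior with $Z_0=0$, and take $\rho=\sigma+Z(u)$. The least positive degree is $a/2$, so $\mathcal B=O(u^a)$. Moreover, $\rho\ge\theta u^N$ for a constant $\theta>0$. Monotonicity of the Schur complement gives $\operatorname{Tr}\Sigma\ge\theta u^a$. Taking $Z=Z^\circ$ in (B2) proves (b).

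Suppose that $b<a$. A block of degree less than $a$ must involve $P_0$, so $2b\in M$. Choose $Z'\in\mathcal L_b$ with $\ell(Z')>0$. The matrix $\Psi Z'$ has only blocks between $P$ and $I-P$. For $Z=tZ'+t^{3/2}Z^\circ$ and small $t>0$,

$$
\sigma+\Psi Z\ge\tfrac12\sigma+\theta' t^{3/2}I+t\Psi Z'>0,
$$

where $\theta'>0$ is a constant and the last inequality follows from a Schur complement. Thus $Z$ is interior, $Z_0=0$, and $\ell(Z_b)>0$ when $t$ is small. Fixing such a $t$ in (B2) proves (a).

*The case $a=1$.* Now $M=\{0,1\}$, and $Z^\perp=\Psi Z_1$ and $\Lambda Z=\Lambda Z_1$. We may therefore restrict (B1) to $\mathcal L_1$. Its feasible set there is closed and convex, and it contains no ray by Lemma 7(c), so it is compact. It contains $Z_1^\circ$, whose compression is positive definite. Thus the maximum exists and is positive.

Every $\rho\in\mathcal K_u$ near $\sigma$ has $\operatorname{Tr}\Sigma\le\operatorname{Tr}W\le u/\Delta$. Conversely, let $Z$ attain (B1), and take

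$$
\rho=\sigma+u\big[(1-\sqrt u)Z+\sqrt u\,Z_1^\circ\big].
$$

Here $B=O(u)$, and $W$ is bounded below by a positive multiple of $u^{3/2}$. Hence $\rho\in\mathcal K_u$ and $\operatorname{Tr}\Sigma=u/\Delta+O(u^{3/2})$. When $b\ge1$, these estimates and (B2) prove (c). ∎

## Appendix C: Proof of Theorem 1

### 1. From entropy to temperature

We may assume strict feasibility, since restricting the observables does not increase $c$ or $d$. Let $\mathcal A$ be defined by the trace and charge constraints, and take $\Lambda(\rho)=\langle H\rangle_\rho-E$ and $V=0$. Then $\sigma=\sigma_0$.

If $M=\{0\}$, the energy is minimized at a positive definite state. It is therefore constant on $\mathcal A$, which is case (I).

Otherwise, put $u=U(T)-E$. For any $v\ge0$, comparison of $\sigma_T$ with an entropy maximizer in $\mathcal K_v$ gives

$$
v-Tg(v)\ \ge\ u-T[S(\sigma_T)-S(\sigma_0)]\ \ge\ u-Tg(u).
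$$

Since $g(v)/v\to\infty$ as $v\to0$, we have $u>0$. Also $u\le T\ln d\to0$. Taking $v=0$ and $v=\kappa u$ with $\kappa>1$ yields

$$
\frac{g(\kappa u)-g(u)}{(\kappa-1)u}\le\frac1T\le\frac{g(u)}u.\tag{C1}
$$

If $b\ge a=1$, Lemma 8(c) and $\kappa=2$ give $\Delta/T=\ln(1/u)+O(1)$. Thus $u\asymp e^{-\Delta/T}$.

In the other cases, choose a constant $\kappa$ such that $g(\kappa u)\ge2g(u)$ for small $u$. Then (C1) gives $1/T\asymp g(u)/u$. It follows that

$$
u\asymp T^{1/(1-b)}\quad\text{if }b<a,\qquad
u\asymp\big(T\ln(1/T)\big)^{1/(1-a)}\quad\text{if }b\ge a\text{ and }a<1.
$$

To obtain limits and derivatives, we use Wilkie's theorem that the real field with exponentiation is o-minimal [20]. Consequently, every function of one variable defined by a first-order formula in arithmetic, order, and exponentiation is continuously differentiable and monotone on some interval $(0,T_0)$ [21].

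The function $U$ is definable in this sense, since eigenvalues are semi-algebraic. So are its derivative and the three comparison functions above. The ratio of $U-E$ to its comparison function therefore has a limit $A\in(0,\infty)$. The ratio of their derivatives also has a limit, which equals $A$ by l'Hôpital's rule.

### 2. Restrictions on the exponents

Clearly $|M|\le d$. The image of $(\Psi,\Lambda)$ is a direct sum of subspaces $\mathcal G_w\subset\mathbb E_w$. Its codimension in $\mathbb E$ is at most

$$
(d^2+1)-(d^2-1-c)=c+2.
$$

By Lemma 7(c), $(P_x,0)\notin\mathcal G_x$ for each $x\in M$. Each such $x$ thus contributes at least one to the codimension, so $|M|\le c+2$. In case (IV), this gives $\gamma=a\in\Gamma_n$.

Suppose that $\mathcal G_0$ has codimension one in $\mathbb E_0$, as is automatic when $\operatorname{rank}P=1$. Then $\mathcal L_0$ contains every traceless Hermitian matrix on the range of $P$, so $\sigma_0\propto P$. Consequently, $\ell(Z)$ is a multiple of $\operatorname{Tr}[PZ]=-\operatorname{Tr}Z^\perp$. This vanishes on $\mathcal L_w$ for $w<a$, so $b\ge a$.

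In case (III), therefore, both the rank of $P$ and the codimension of $\mathcal G_0$ are at least two. Hence $|M|\le n-1$. Since $2b\in M$, the set $M\cup\{b\}$ is mediated, and $\gamma=b\in\Gamma_n'$.

### 3. Realizing every law

Case (I) is realized by $H=0$ and zero charges.

*Cases (II) and (IV).* Let $M$ be any mediated set, and put $\kappa=|M|$. Use an orthonormal basis $\{|x\rangle:x\in M\}$. For each $x\in M\cap(0,1)$, choose $x^-<x<x^+$ in $M$ with midpoint $x$. Set

$$
H=|1\rangle\langle1|,\qquad O_x=|x^-\rangle\langle x^+|+|x^+\rangle\langle x^-|,\qquad Q_x=|x\rangle\langle x|-\kappa O_x,\qquad q_x=0.\tag{C2}
$$

Let $N'|x\rangle=x|x\rangle$ and $Y'=I+(2\kappa)^{-1}\sum_xO_x\ge I/2$. Distinct values of $x$ use distinct pairs, so $u^{N'/2}Y'u^{N'/2}$ satisfies every charge constraint. After normalization, it is a positive definite feasible state of order $u^{N'}$ and energy $O(u)$. Thus $E=0$, and (A1) bounds $X(u)$ below by a multiple of $u^{N'}$.

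For the reverse bound, suppose only that a state $\rho$ satisfies $\langle H\rangle_\rho\le u\le1$ and $|\langle Q_x\rangle_\rho|\le u$ for all $x$. Define $h(x)=\ln[(\rho_{xx}+u)/u^x]$. Then $h(0),h(1)\le\ln2$. The inequality $|\rho_{yz}|^2\le\rho_{yy}\rho_{zz}$ gives

$$
h(x)\le\tfrac12[h(x^-)+h(x^+)]+\ln(2\kappa+2).
$$

For a sufficiently large constant $\beta$, the function $h(x)+\beta x^2$ is strictly below its average at $x^\pm$. Its maximum therefore occurs at $0$ or $1$. Hence $\rho_{xx}=O(u^x)$, and $\rho\le d\operatorname{diag}(\rho)=O(u^{N'})$.

We conclude that $N=N'$. Since $\sigma_0$ has rank one, Part 2 excludes case (III). The system obeys (II) if $M=\{0,1\}$, and otherwise it obeys (IV) with $\gamma=a(M)$. It has $|M|$ levels and $|M|-2$ charges.

*Case (III).* For $\gamma\in\Gamma_n'$, there is a mediated $M$ with $|M|\le n-1$, $z=2\gamma\in M$, and $\gamma<a(M)$. Extend (C2) by a level $|*\rangle$ of energy zero and the charge

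$$
Q_*=|0\rangle\langle0|-2|*\rangle\langle*|+|0\rangle\langle z|+|z\rangle\langle0|,\qquad q_*=0.
$$

No other charge uses the pair $(0,z)$, because $\gamma\notin M$. The preceding argument applies with $N'\oplus0$ and $Y'\oplus\frac12$, and it gives $\sigma_0=\frac23|0\rangle\langle0|+\frac13|*\rangle\langle*|$.

If $Z\in\mathcal L_{\le w}$ with $w<\gamma$, the constraints force $Z_{00}=2Z_{**}$ and $Z_{00}+Z_{**}=0$. Hence $\ell(Z)=0$. On the other hand,

$$
Z=|0\rangle\langle z|+|z\rangle\langle0|+\tfrac23\big(|*\rangle\langle*|-|0\rangle\langle0|\big)
$$

belongs to $\mathcal L_{\le\gamma}$ and has $\ell(Z)=\frac23\ln2$. Thus $b=\gamma<a(M)$, as required.

*Padding and conservation.* To reach the prescribed $c$ and $d$, add zero charges and levels of energy one on which all charges vanish.

To make the charges commute with $H$, add a level $|1'\rangle$. Replace $H$ by $|1'\rangle\langle1'|$, and add the charge $H_{\rm old}-|1'\rangle\langle1'|$ with value zero. In both modifications, the same proof applies with $N'=Y'=1$ on the new levels.

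### 4. The exponent sets and example (5)

The midpoint equations of a mediated set form a rational linear system with prescribed values at $0$ and $1$. Its solution is unique. Indeed, for a homogeneous solution, the largest point at which the absolute value is maximal cannot be an interior point. Thus mediated sets are rational.

Consecutive positive elements $x<x'$ satisfy $x'\le2x$, so $a(M)\ge2^{2-|M|}$. The set $\{0,2^{2-n},\dots,\frac12,1\}$ attains this bound in both families. If $|M|\ge3$, then $2a(M)\in M$, so $a(M)\le\frac12$.

Given a rational $\gamma\in(0,\frac12)$, choose a rational $x$ with $\gamma<x<\min\{2\gamma,\frac12\}$, and let $p$ be a common denominator of $x$ and $\gamma$. The set $\{0\}\cup([x,1]\cap p^{-1}\mathbb Z)$ is mediated and contains $2\gamma$. Adjoining $\gamma$ shows that $\gamma\in\Gamma_n'$ for some $n$.

For example (5), put $p_j=(1-\langle\mathsf Z_j\rangle)/2$. The constraints give $p_j=\langle\mathsf X_{j+1}\rangle\le2\sqrt{p_{j+1}}$. Energy at most $u$ therefore implies $p_j=O(u^{2^{j-c-1}})$. By subadditivity, the entropy is $O(u^{2^{-c}}\ln(1/u))$.

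This order is attained by the product state with $p_j=u^{2^{j-c-1}}$ and

$$
\langle\mathsf X_1\rangle=0,\qquad\langle\mathsf X_j\rangle=\sqrt{p_j}\quad(j>1),\qquad\langle\mathsf Y_j\rangle=0.\tag{C3}
$$

It is positive definite whenever all $p_j\in(0,\frac34)$. Equation (C1) now gives the stated law. ∎

## Appendix D: Proof of Theorem 2

The orthogonal complement of $\mathcal L$ is the real span of $I,Q_1,\dots,Q_c$. If $P=I$, law (I) holds, and optimality places both $H$ and $\ln\sigma_0$ in this span. This gives (i) and (ii). Assume from now on that $P\ne I$.

*Condition (i) is equivalent to $a=1$.* Suppose that (i) holds with gap $\Delta'$. Let $K$ be $H-\mu\cdot Q$ shifted to have least eigenvalue zero. Then $K\ge\Delta'(I-P)$ and $\Lambda(\rho)=\langle K\rangle_\rho$ on $\mathcal A$. Hence $\operatorname{Tr}X(u)^\perp\le u/\Delta'$, so $a=1$. The same operator inequality shows that the constant in (B1) satisfies $\Delta\ge\Delta'$.

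Conversely, suppose that $a=1$. If $Z\in\mathcal L$ has $Z^\perp>0$, then $\sigma_0+tZ$ is feasible for small $t>0$, so $\Lambda Z\ge0$. Since $(Z^\circ)^\perp>0$, this extends by continuity to all $Z$ with $Z^\perp\ge0$. By (B1) and homogeneity,

$$
\Lambda Z-\Delta\operatorname{Tr}Z^\perp\ge0\qquad\text{whenever }Z^\perp\ge0.
$$

The conic Farkas lemma applies because the range of $Z\mapsto Z^\perp$ contains a positive definite matrix. It expresses the left side as $\operatorname{Tr}[K'Z^\perp]$ for some $K'\ge0$ on the range of $I-P$. Thus $H-K'-\Delta(I-P)$ is orthogonal to $\mathcal L$. This proves (i) with gap at least $\Delta$, and it identifies $\Delta$ as the largest gap.

*Given (i), condition (ii) is equivalent to $b\ge1$.* Since $\Lambda Z=\operatorname{Tr}[KZ]$, we have

$$
\mathcal L_{\le1/2}=\{Z\in\mathcal L:Z^\perp=0\}.
$$

The functional $\ell$ vanishes on this space exactly when $\ln\sigma_0+P$ is a sum of a matrix in the span of $I,Q_1,\dots,Q_c$ and a Hermitian matrix supported on $I-P$. Equivalently,

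$$
(\nu_0I+\nu\cdot Q)P=\ln\sigma_0\tag{D1}
$$

for some $\nu_0\in\mathbb R$ and $\nu\in\mathbb R^c$. This is condition (ii). If it fails, then $b=\frac12$. The theorem now follows from Appendix C, Part 1. ∎

## Appendix E: Proof of Theorem 3

### 1. The analytic path

The feasible values of $q$ form a convex body. Its boundary has measure zero, and its interior points are strictly feasible.

Write a Hermitian matrix as $X=X_+-X_-$, with orthogonal positive and negative parts. When $X_+\ne0$, put $\omega(X)=X_+/\operatorname{Tr}X_+$ and define

$$
\Theta_T(\mu,X)=\Big(\mu\cdot Q+(\ln\operatorname{Tr}X_+)I+X_--T\ln\omega(X),\ \ \langle Q\rangle_{\omega(X)}\Big).\tag{E1}
$$

The domain and target both have dimension $c+d^2$. The map $\Theta_0$ is locally Lipschitz, so the points with singular $X$ have an image of measure zero. At invertible $X$, the map is jointly real analytic in $(T,\mu,X)$. By Sard's theorem, the critical values of $\Theta_0$ there also have measure zero.

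Fix a strictly feasible $(H,q)$ outside these two null sets, with $H$ outside the span of $I,Q_1,\dots,Q_c$. Strong duality gives $\mu^0$ and $\lambda$ such that

$$
K=H-\mu^0\cdot Q-\lambda I\ge0,\qquad K\sigma_0=0.
$$

For $X^0=e^\lambda\sigma_0-K$, we have $\Theta_0(\mu^0,X^0)=(H,q)$. Hence $X^0$ is invertible, which is condition (i), and $(\mu^0,X^0)$ is a regular point. The analytic implicit function theorem gives an analytic path $(\mu(T),X_T)$ through it with $\Theta_T(\mu(T),X_T)=(H,q)$.

The state $\omega_T=\omega(X_T)$ is feasible. By (E1),

$$
\rho_T(\mu(T))=\frac{\omega_T\oplus e^{-(X_T)_-/T}}{1+\zeta},
$$

where the second block acts on $\ker\omega_T$ and has trace $\zeta$. Since $(X_T)_-=K+O(T)$, we have $\zeta=O(e^{-\Delta/T})$.

Apply (3) to $\omega_T$, once with $\mu^*$ and once with $\mu(T)$. Since $f_T(\mu(T))\le f_T(\mu^*)$,

$$
D(\omega_T\Vert\sigma_T)\le D\big(\omega_T\Vert\rho_T(\mu(T))\big)=\ln(1+\zeta).
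$$

Pinsker's inequality, $\Vert\rho-\rho'\Vert_1^2\le2D(\rho\Vert\rho')$, gives the first part of (6) with $\phi(T)=\langle H\rangle_{\omega_T}$.

### 2. The quadratic coefficient

Let $P_T$ be the support projector of $\omega_T$, and put $\nu=\mu'(0)$. By (E1), the operator

$$
K_T=H-\mu(T)\cdot Q-\lambda I=K-T\nu\cdot Q+O(T^2)
$$

commutes with $P_T$ and satisfies $K_TP_T=O(T)$. Since $(I-P)P_T=O(T)$, it follows that $(I-P)K_TP_T=O(T^2)$. Thus

$$
KP_T=T(I-P)(\nu\cdot Q)P+O(T^2).
$$

Feasibility of $\omega_T$ gives

$$
\phi(T)-E=\operatorname{Tr}[K\omega_T]=\operatorname{Tr}\big[\omega_T(KP_T)^\dagger K^{-1}(KP_T)\big],
$$

which proves (7). By Theorem 2, the law is either (II) or $U-E\sim AT^2$. These alternatives correspond to $\chi=0$ and $\chi>0$, proving (a).

### 3. Generic charges

If $\sigma_0$ is pure, (ii) holds with $\nu=0$. For mixed states, consider the map $(Q,\mu,X)\mapsto(Q,\Theta_0(\mu,X))$. It is locally Lipschitz between spaces of equal dimension. It therefore suffices to show that the triples for which $\omega(X)$ is mixed and satisfies (D1) form a null set.

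Discard the null set of $X$ with repeated eigenvalues. Fix a remaining $X$ whose positive spectral projector $P$ has rank $k\ge2$. The real space

$$
\{OP:O\text{ Hermitian}\}/\mathbb RP
$$

has dimension $k(2d-k)-1\ge4d-5>c$, and $\ln\omega(X)$ represents a nonzero vector in it. Equation (D1) requires this vector to lie in the span of $Q_1P,\dots,Q_cP$. That happens only for a null set of charges. Fubini's theorem proves the first assertion of (b).

For the open set, note that $3\le c\le4d-6$ forces $d\ge3$. Let $Q_1,Q_2,Q_3$ be the Pauli matrices on the first two levels, and choose the remaining charges so that $I,Q_1,\dots,Q_c$ are linearly independent. Take $H=0_2\oplus I_{d-2}$, and let $q$ be the charge vector of

$$
\rho=\tfrac38(I_2\oplus0)+\tfrac1{4d}I.
$$

This state is positive definite, has energy less than $\frac14$, and gives $q_1=q_2=q_3=0$. Every nearby system has a feasible state near $\rho$. However, a pure state with $\langle H\rangle\le\frac12$ satisfies $\sum_{i\le3}\langle Q_i\rangle^2\ge\frac14$. Thus no sufficiently nearby system has a pure minimizer. ∎

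## Appendix F: Error analysis for Algorithm 1

The numbers $w_j$ equal $\prod_{k\ne j}T_k/(T_k-T_j)$, the Lagrange weights for evaluation at zero. They satisfy $\sum_j|w_j|\le8^m$. The interpolation remainder formula and Cauchy's estimates give a constant $B$ such that, for small $\tau$,

$$
\Big|E-\sum_jw_j\phi(T_j)\Big|\le(B\tau)^{m+1}.
$$

Since $T_j\le\Delta/(4L)$, equation (6) gives $|U(T_j)-\phi(T_j)|=O(\varepsilon^2)$. The total error is therefore at most

$$
(B\tau)^{m+1}+O(8^m\varepsilon^2)+8^m\eta=\varepsilon^{2-o(1)}+\varepsilon/2,
$$

which is at most $\varepsilon$ for small $\varepsilon$. Also $\eta=\varepsilon^{1+o(1)}$.

It remains to implement step 3. The feasible charge vectors contain a ball of some radius $\delta>0$ about $q$. Equation (3) then gives $f_T(\mu)\le\Vert H\Vert-\delta\Vert\mu\Vert$, whereas $F_T\ge-\Vert H\Vert-T\ln d$. Hence $\mu^*$ stays in a fixed ball for $T\le1$.

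By (3), $F_T-f_T(\mu)=TD(\sigma_T\Vert\rho_T(\mu))$. If this difference is at most $T\eta^2/(8\Vert H\Vert^2)$, Pinsker's inequality gives

$$
|\langle H\rangle_{\rho_T(\mu)}-U(T)|\le\eta/2.
$$

Measuring each charge on one copy gives a bounded unbiased estimate of $\nabla f_T(\mu)=q-\langle Q\rangle_{\rho_T(\mu)}$. With such estimates, projected stochastic gradient ascent on a concave function over a fixed ball has expected error $O(t^{-1/2})$ after $t$ steps [22, Section 6.1].

By Markov's inequality, polynomially many steps reach the required accuracy with failure probability at most $1/(6(m+1))$. Polynomially many further copies estimate $\langle H\rangle_{\rho_T(\mu)}$ to within $\eta/2$ with the same failure probability. A union bound over the $m+1$ temperatures proves Corollary 4. ∎

## Appendix G: Proof of Theorem 5 and Equation (8)

Let $\mathcal A$ consist of all trace-one Hermitian matrices. Take $\Lambda(\rho)=\langle Q\rangle_\rho-q$ and $V=H/T$. Since no feasible state is positive definite, $M\ne\{0\}$.

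By (3) and the minimax theorem,

$$
\max_{\Vert\mu\Vert\le r}f_T(\mu)=\min_\rho\big\{\langle H\rangle_\rho-TS(\rho)+r\Vert\langle Q\rangle_\rho-q\Vert\big\},
$$

where the minimum is over all states. Therefore

$$
\delta(r):=F_T-\max_{\Vert\mu\Vert\le r}f_T(\mu)=\max_{u\ge0}\{Tg(u)-ru\}.
$$

Since $g$ is bounded, the maximizing $u$ tends to zero as $r\to\infty$. Inserting the upper and lower bounds from Lemma 8 and maximizing gives the following.

| $g(u)$ | Order of $\delta(r)$ |
|---|---|
| $(u/\Delta)\ln(1/u)+O(u)$ | $e^{-\Delta r/T}$ |
| $\asymp u^\gamma$ | $r^{-\gamma/(1-\gamma)}$ |
| $\asymp u^\gamma\ln(1/u)$ | $r^{-\gamma/(1-\gamma)}(\ln r)^{1/(1-\gamma)}$ |

In the last two rows, $\gamma$ is rational and at most $\frac12$. Solving $\delta(r)=\varepsilon$ gives the three orders in Theorem 5.

To realize them, start from the unpadded systems in Appendix C, Part 3. Make the Hamiltonian an additional charge with value zero, and take the new Hamiltonian to be zero. The bound on $\rho_{xx}$ proved there allowed constraint errors of size $u$, so $N$ is unchanged. The state $\sigma$, the functional $\ell$, and the spaces $\mathcal L_{\le w}$ for $w<1$ are also unchanged. Lemma 8 therefore gives the same order for $g$.

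For (8), the only feasible state is $|0\cdots0\rangle$, so $F_1=0$. Take the product state (C3) on $c$ qubits with $p_j=2^{-2^{j-1}}$. Its entropy is at least $\ln2$. It satisfies all constraints except the last, which it violates by $2p_c$. Equation (3) gives

$$
f_1(\mu)\le-\ln2+2^{\,1-2^{c-1}}\Vert\mu\Vert.
$$

Since $\ln2-\frac1{10}>\frac12$, the condition $f_1(\mu)\ge-\frac1{10}$ implies (8). ∎
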